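# An Ω(ρ log(1/ρ))-Approximation Algorithm for Every Linear Threshold Predicate of Density ρ

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f$ be a Boolean predicate that accepts a fraction $\rho$ of its inputs. In MAX CSP($f$) each constraint applies $f$ to literals of distinct variables, so a random assignment has performance ratio $\rho$. We give a randomized algorithm with ratio $\Omega(\rho\log(1/\rho))$ for every $f$ defined by a linear inequality. The constant depends on neither the arity nor the weights. More precisely, let $\Gamma$ be the squared length of the average satisfying assignment of $f$. For all sufficiently small $\rho$ the ratio is at least $\frac34\rho\Gamma$. For equal weights it is $(1-o(1))\rho\Gamma$ as $\rho\to0$.

Assuming the Unique Games Conjecture, it is NP-hard to exceed $(1+o(1))\rho\Gamma$ for these predicates, and NP-hard to exceed $(2+o(1))\rho\ln(1/\rho)$ for any predicate. Our algorithm shows that the constant 2 is attained.

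We also round the canonical relaxation of Karloff and Zwick for the majority of $k$ literals. For every sufficiently large odd $k$ we obtain the ratio $(k+1)/(2k)$, which is optimal under the same conjecture unless NP has randomized polynomial-time algorithms.

## 1 Introduction

In their paper on MAX 3SAT, Karloff and Zwick [KZ97] defined a canonical semidefinite relaxation for every Boolean predicate. They pointed out that a general rounding method was missing, and suggested the ratio $2/3$ for the majority of three literals as a next application. Zwick [Zwi98] obtained that ratio.

Raghavendra [Rag08] later proved that this relaxation determines the approximability of every predicate, assuming the Unique Games Conjecture (UGC) of Khot [Kho02]. A proof of the conjecture has been announced [Ope26], but we keep it as an explicit hypothesis. Raghavendra's theorem does not evaluate the ratio. In particular, it does not say by what factor the relaxation can beat a random assignment, or which predicates allow a large factor.

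For the AND of $k$ literals, Charikar, Makarychev and Makarychev [CMM09] obtained the ratio $0.44k/2^k$, and Makarychev and Makarychev [MM14] improved the constant. This case is also the subject of recent work of Bakshi [Bak26], and we claim nothing new for it. For majority, Hast [Has05] showed that the random assignment can be beaten. Cheraghchi, Håstad, Isaksson and Svensson [CHIS12] studied the asymptotic approximation curve of majority and of similar balanced predicates. Arbitrary weights are harder to understand: Potechin [Pot19] constructed a balanced threshold predicate that is approximation resistant under UGC.

We show that for threshold predicates of small density, the gain over a random assignment is governed by the center of mass $\bar x$ of the satisfying assignments. Our algorithm gains a factor of at least $\frac34|\bar x|^2$. Under UGC, gaining more than $(1+o(1))|\bar x|^2$ is NP-hard. For "at least $t$ out of $k$" with $(2t-k)/\sqrt k\to\infty$, the two bounds meet, and the factor is asymptotic to $(2t-k)^2/k$. Under UGC we also determine the largest factor available for any predicate of small density $\rho$. It is $(2+o(1))\ln(1/\rho)$.

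The algorithm truncates a Gaussian projection and uses it as a bias, as in Feige and Langberg [FL06] and Charikar and Wirth [CW04]. The usual bound on the truncation error grows with the arity, which here is unbounded in terms of $\rho$. Our main new step removes this dependence. We mix the Gram matrix of the solution with a small multiple of its entrywise arcsine. The truncation error of *every* linear form is then negligible compared with the standard deviation of that same form.

Majority has density $1/2$ and needs another argument. In Section 6 we obtain the ratio $(k+1)/(2k)$ for all large odd $k$. This is the formula whose value at $k=3$ appears in [KZ97].

## 2 Threshold Predicates

Let $f:\{-1,1\}^k\to\{0,1\}$ be a predicate that is not identically zero. An instance of MAX CSP($f$) is a list of constraints $C$ with weights $W_C\ge0$. Each constraint applies $f$ to literals of $k$ distinct variables. Unlike [KZ97], we do not allow constants as arguments. For uniform $x$, put
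$$\rho=\Pr[f(x)=1],\qquad \bar x=\mathbb E[x\mid f(x)=1],\qquad \Gamma=|\bar x|^2 .$$

We call $f$ a *threshold predicate* if it accepts exactly when $w\cdot x\ge s$. After negating and deleting arguments, we may assume that all $w_i>0$. The predicate is *unweighted* if these weights are equal.

For $\pm1$ random variables with means $q$ and $h$, write their relative entropy as
$$D(q\|h)=\frac{1+q}2\ln\frac{1+q}{1+h}+\frac{1-q}2\ln\frac{1-q}{1-h},\qquad D(q)=D(q\|0).$$
For vectors, $D$ denotes the sum over the coordinates. In one variable, $D''\ge1$ and $q^2/2\le D(q)\le q^2\ln2$. Subadditivity of entropy gives, for every predicate,
$$|\bar x|^2/2\le D(\bar x)\le\ln(1/\rho).\tag{1}$$

In estimates, $c$ and $C$ denote positive absolute constants that may change from line to line. Unless another limit is specified, $o(1)$ tends to zero with $\rho$, uniformly in the arity and the weights. We describe the algorithms in exact real arithmetic. Finite precision costs an arbitrarily small amount in the ratios.

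## 3 The New Approximation Algorithm

We use the relaxation in Figure 1, which is modeled on that of [CMM09]. Variable $j$ has a unit vector $v_j$, and its negation has the vector $-v_j$. The vector of the $i$th literal of $C$ is denoted by $v_{C,i}$.

$$
\begin{array}{lll}
\text{Maximize}&\sum_C W_Cz_C\\
\text{subject to}&|v_j|^2=1&\forall j\\
&z_C=|t_C|^2\le1&\forall C\\
&-z_C\le v_{C,i}\cdot t_C\le z_C&\forall C,i\\
&\sum_i w_i\,(v_{C,i}\cdot t_C)\ge s\,z_C&\forall C
\end{array}
$$

*Figure 1: A semidefinite relaxation for threshold constraints.*

An assignment gives a one-dimensional solution with $v_j=x_j$ and with $t_C\in\{0,1\}$ indicating whether $C$ is satisfied. The program has polynomial size even when $k$ is part of the input.

The canonical relaxation of [KZ97] is at least as strong. There, the inner products within a constraint are the second moments of a distribution $\mu$ with $\mathbb E_\mu f=z_C$. The function $f\in L^2(\mu)$ supplies $t_C$, after adding one dimension. Our guarantees therefore hold for the canonical relaxation too.

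Fix a smooth, odd, 1-Lipschitz function $\chi$ with bounded derivatives, such that $|\chi|\le1/4$ and $\chi(t)=t$ for $|t|\le1/8$. Given $0<\varepsilon\le1/100$, put
$$\eta=\varepsilon/4,\qquad \theta=(\ln(1/\rho))^{-1/3},\qquad K(t)=(1-\eta)t+\eta\,\tfrac2\pi\arcsin t .$$
The solution is rounded as follows.

1. With probability $1-\varepsilon$, output a uniformly random assignment.
2. Otherwise, sample a centered Gaussian vector $Z$ with $\mathbb EZ_iZ_j=K(v_i\cdot v_j)$. Choose the variables independently, giving variable $j$ the mean $\chi(\theta Z_j)$.

The Taylor coefficients of $K$ are nonnegative and sum to 1. Hence Step 2 specifies a valid covariance matrix with unit diagonal. Since $K$ and $\chi$ are odd, the same description applies to literals.

## 4 The Performance Ratio of the Algorithm

**Theorem 4.1** *For every $0<\varepsilon\le1/100$ there is $\rho_0>0$ with the following property. If $f$ is a threshold predicate with $\rho\le\rho_0$, each constraint $C$ is satisfied with probability at least $\frac34\rho\Gamma z_C$. If $f$ is also unweighted, the probability is at least $(1-3\varepsilon)\rho\Gamma z_C$.*

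Step 1 handles constraints with $z_C$ up to about $1/\Gamma$. We show that beyond this point Step 2 gains much more than is needed.

### 4.1 Independent Rounding

We need a converse to the Chernoff bound whose loss does not depend on the dimension. It is proved in Appendix A.

**Lemma 4.2** *Let $X_i$ be independent $\pm1$ variables with means $h_i\in[-\frac12,\frac12]$, and let all $w_i>0$. Suppose that $q\in[-1,1]^k$, $w\cdot q\ge s$ and $D(q\|h)\le J$. Then*
$$\Pr[w\cdot X\ge s]\ge c\,(J+1)^{-2}e^{-J}.$$

Assume $\rho<1/2$, so that $s>0$. We may also assume $s<\sum w_i$, by lowering $s$ slightly without changing $f$. Choose $\lambda>0$ so that the numbers $u_i=\lambda w_i$ and $m_i=\tanh u_i$ satisfy $w\cdot m=s$. Put
$$\kappa_i=1-m_i^2,\qquad I=D(m),\qquad \Lambda=|m|^2 .$$

**Lemma 4.3** *We have $\rho\le e^{-I}$ and $I/\ln2\le\Lambda\le2I$. Moreover, $I=(1+o(1))\ln(1/\rho)$ and $\Gamma=(1+o(1))\Lambda$.*

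**Proof:** The first inequality is the Chernoff bound, and the next two are the bounds on $D$ from Section 2. Lemma 4.2 with $h=0$ and $q=m$ gives $\ln(1/\rho)\le I+O(\ln(I+2))$. Finally, $D'(m_i)=u_i$ and $u\cdot(\bar x-m)\ge0$, so (1) gives
$$\ln(1/\rho)\ge D(\bar x)\ge I+|\bar x-m|^2/2 .$$
Thus $|\bar x-m|^2=O(\ln(I+2))=o(\Lambda)$. □

In particular $(1-o(1))\log_2(1/\rho)\le\Gamma\le2\ln(1/\rho)$. The order of magnitude of $\Gamma$ is due to Keller and Klein [KK19].

For $m=\tanh u\in[0,1)$, define $\varphi(m)=m-u(1-m)$. Then $m^2-\varphi(m)=(1-m)(u-m)$. The series for $u$ gives $0\le u-m\le m^3/3+m^5/(5(1-m^2))$, and hence
$$0\le m^2-\varphi(m)\le m^2\Big(\frac{m(1-m)}3+\frac{m^2}{10}\Big)\le\frac5{42}m^2 .\tag{2}$$

The next lemma concerns one coordinate. Its bias consists of a signal $\delta y$ and a noise term $\xi$. The proof is in Appendix B.

**Lemma 4.4** *Let $m=\tanh u\ge0$, $\kappa=1-m^2$, $|y|\le1$ and $|\xi|\le1/3$. Let $\delta>0$ be smaller than an absolute constant, and let $\gamma$ be 1 or $\kappa$. Then $q=m+\kappa\xi+\delta\gamma(y-m)$ lies in $[-1,1]$, and*
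$$D(q\,\|\,\xi+\delta y)\le D(m)-\delta A+(u\kappa-m)\xi+\tfrac12m^2\xi^2+Cm^2(|\xi|^3+\delta^{3/2}).$$
*Here $A=\varphi(m)$ for the choice $\gamma=1$, and $A=m^2+(m-u\kappa)(y-m)$ for the choice $\gamma=\kappa$.*

We shall also use $0\le m-u\kappa\le Cm^2$. The lower bound is equivalent to $\sinh 2u\ge2u$. For the upper bound, note that $m-u\kappa$ is at most 1 and is $O(u^3)$ near zero.

### 4.2 The Effect of Truncation

Let $r(t)=\chi(\theta t)-\theta t$.

**Lemma 4.5** *For $\theta\le1$ and all real coefficients $a_i$,*
$$\mathbb E\Big(\sum_ia_i\,r(Z_i)\Big)^2\le\frac C\eta\,e^{-c/\theta^2}\;\mathbb E\Big(\sum_ia_iZ_i\Big)^2 .$$

**Proof:** Write $K(t)=\sum_{n\text{ odd}}p_nt^n$. The arcsine series gives $c\eta n^{-3/2}\le p_n\le Cn^{-3/2}$ for odd $n$. Let $p_n^{(d)}$ be the coefficient of $t^n$ in $K(t)^d$. It is the probability that $d$ independent samples from $(p_j)$ sum to $n$. One of the samples must be at least $n/d$. Conditioning on the others gives, for odd $n$,
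$$p_n^{(d)}\le d\max_{j\ge n/d}p_j\le Cd^{5/2}n^{-3/2}\le (C/\eta)\,d^3p_n .$$
If $d$ is odd and $n$ is even, then $p_n^{(d)}=0$.

Let $r_d$ be the coefficients of $r$ in the orthonormal Hermite basis. They vanish for even $d$. The numbers $N_n=\sum_{i,j}a_ia_j(v_i\cdot v_j)^n$ are nonnegative, so
$$\mathbb E\Big(\sum a_ir(Z_i)\Big)^2=\sum_dr_d^2\sum_np_n^{(d)}N_n\le\frac C\eta\Big(\sum_dd^3r_d^2\Big)\sum_np_nN_n .$$
The last sum is $\mathbb E(\sum a_iZ_i)^2$. In the Gaussian $L^2$ norm, $\sum d^3r_d^2\le C(\|r\|^2+\|r'''\|^2)$. Both functions vanish for $|t|\le1/(8\theta)$ and are bounded by $C(1+|t|)$. Their squared norms are therefore at most $Ce^{-c/\theta^2}$. □

### 4.3 Constraints of Large Value

Put $\Phi=\Lambda$ if $f$ is unweighted, and $\Phi=\sum_i\varphi(m_i)$ otherwise. By (2), $0.88\Lambda\le\Phi\le\Lambda$. Let $z_0=(1+\varepsilon)\Lambda/\Phi^2$.

**Lemma 4.6** *Suppose that $\Lambda$ is sufficiently large in terms of $\varepsilon$, and that $1\le\theta^3\Lambda\le3$. If $z_C\ge z_0$, then Step 2 satisfies $C$ with probability at least $\rho\exp(\varepsilon\Lambda^{1/3}/7)$.*

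**Proof:** Index the literals of $C$ by $i=1,\dots,k$. Put $y_i=v_{C,i}\cdot t_C/z_C$. Then $y\in[-1,1]^k$ and $w\cdot y\ge s$.

Write $Z_i=g\cdot V_i$, where $g$ is standard Gaussian and $V_i$ is a unit vector with two blocks, one for each term of $K$. Its first block is $\sqrt{1-\eta}\,v_{C,i}$. The unit vector $n=(t_C/\sqrt{z_C},0)$ satisfies $V_i\cdot n=\sigma y_i$, where $\sigma^2=(1-\eta)z_C$. Set
$$\delta=\theta^2\Lambda/\Phi,\qquad a=\delta/(\theta\sigma).$$
Then $\delta\le2\theta^2$ and $a^2\le\theta^2\Lambda/(1+\varepsilon/2)$.

Substitute $g=an+g'$, and put $\zeta_i=\theta\,g'\cdot V_i$. The mean of literal $i$ becomes
$$h_i=\chi(\delta y_i+\zeta_i)=\delta y_i+\xi_i,\qquad \xi_i=\zeta_i+r(Z_i).$$
The properties of $\chi$ give $|\xi_i|\le\min(|\zeta_i|,1/3)$. Define
$$B=\sum_iw_i\kappa_iV_i,\qquad B'=\sum_i(u_i\kappa_i-m_i)V_i,$$
and note that $|B'|\le C\Lambda$.

*A set of good Gaussian vectors.* For the moment let $g'$ be standard Gaussian. Require its projection on the span of $n,B,B'$ to lie within distance $1/\Lambda$ of $2B/(\Lambda|B|)$, or of the origin if $B=0$. This has probability at least $c\Lambda^{-3}$, and it implies
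$$g'\cdot B\ge|B|/\Lambda,\qquad |g'\cdot B'|\le C,\qquad |g'\cdot n|\le3/\Lambda .\tag{3}$$
Given such a projection, $g'\cdot V_i$ is Gaussian with variance at most 1 and mean at most $3/\Lambda$ in absolute value. With the constant of Lemma 4.4, the nonnegative variable
$$T=\sum_im_i^2\big(\zeta_i^2/2+C|\zeta_i|^3\big)$$
therefore has conditional expectation at most some $T_0=\theta^2\Lambda/2+O(1)$. By Markov's inequality, $T\le T_0+1$ with conditional probability at least $1/(T_0+1)$. We require this too.

Now return to the true distribution, in which $g$ is standard. Its density at $an+g'$ is $\exp(-a^2/2-a\,g'\cdot n)$ times its density at $g'$. Our requirements thus hold with probability at least $c\Lambda^{-4}e^{-a^2/2}$.

We further require
$$\Big|\sum_iw_i\kappa_i\,r(Z_i)\Big|\le\theta|B|/\Lambda,\qquad \Big|\sum_i(u_i\kappa_i-m_i)\,r(Z_i)\Big|\le1 .\tag{4}$$
By Lemma 4.5 and Chebyshev's inequality, (4) fails with unconditional probability $e^{-\Omega(\Lambda^{2/3})}$. If $B=0$, the first sum is zero almost surely. Since $a^2=O(\Lambda^{1/3})$, all the requirements hold together with probability at least $c\Lambda^{-4}e^{-a^2/2}$.

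*Rounding a good vector.* Fix such a $g$. Let $\gamma$ be the common value of the $\kappa_i$ if $f$ is unweighted, and let $\gamma=1$ otherwise. Put $q_i=m_i+\kappa_i\xi_i+\delta\gamma(y_i-m_i)$. By (3) and (4), $\sum w_i\kappa_i\xi_i\ge0$. Since also $w\cdot(y-m)\ge0$, we have $w\cdot q\ge s$.

Sum the inequality of Lemma 4.4 over the coordinates. The terms $A$ sum to at least $\Phi$. In the unweighted case this follows from $\sum(y_i-m_i)\ge0$. The terms linear in $\xi$ sum to $O(1)$ by (3) and (4). The quadratic and cubic terms sum to at most $T$, and $\Lambda\delta^{3/2}=O(1)$. Hence
$$D(q\|h)\le I-\delta\Phi+\theta^2\Lambda/2+O(1)=I-\theta^2\Lambda/2+O(1).$$
By Lemma 4.2, the total probability of satisfying $C$ is at least
$$c\Lambda^{-6}\exp\Big(-I+\frac{\theta^2\Lambda-a^2}2\Big)\ge c\Lambda^{-6}\rho\exp(\varepsilon\Lambda^{1/3}/6).$$
For large $\Lambda$ this implies the claim. □

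**Proof of Theorem 4.1:** By Lemma 4.3, the hypotheses of Lemma 4.6 hold for small $\rho$. If $z_C\le z_0$, Step 1 contributes $(1-\varepsilon)\rho\ge(1-\varepsilon)\rho z_C/z_0$. If $z_C>z_0$, Step 2 contributes at least $\varepsilon\rho\exp(\varepsilon\Lambda^{1/3}/7)\ge\rho\Lambda\ge\rho z_C/z_0$. In both cases the probability is at least
$$\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac{\Phi^2}{\Lambda}\,\rho\,z_C .\tag{5}$$
This is always at least $0.759\rho\Lambda z_C$. It is at least $(1-2\varepsilon)\rho\Lambda z_C$ in the unweighted case. Now use $\Gamma=(1+o(1))\Lambda$. □

Fix $\varepsilon=1/100$ and use a random assignment when $\rho>\rho_0$. This gives the ratio $\Omega(\rho\log(1/\rho))$ for every threshold predicate. The constraints need not even use the same predicate.

**Corollary 4.7** *Let $\rho$ be a given, sufficiently small number. Consider weighted systems of linear inequalities over $\pm1$ variables, in which each inequality is satisfied by at least a fraction $\rho$ of all assignments. The maximum satisfiable weight can be approximated within $\frac34\rho\log_2(1/\rho)$ in randomized polynomial time.*

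**Proof:** Use each inequality's own coefficients in Figure 1. Step 1 suffices for inequalities of density at least $\rho\log_2(1/\rho)$. Every other inequality has $I=(1+o(1))\ln(1/\rho)$. Lemma 4.6 and (5) therefore apply to it, with its own density and with $\Lambda\ge(1-o(1))\log_2(1/\rho)$. □

## 5 Upper Bounds for Arbitrary Predicates

**Theorem 5.1** *Assume UGC. For every $\varepsilon>0$ and every predicate $f$ of sufficiently small density $\rho$, it is NP-hard to approximate MAX CSP($f$) within $(2+\varepsilon)\rho\ln(1/\rho)$. If $f$ is a threshold predicate, it is NP-hard to approximate within $(1+\varepsilon)\rho\Gamma$.*

Let $z^*$ be the largest value of $\mathbb E_\mu f$ over distributions $\mu$ with unbiased, pairwise independent coordinates. Austrin and Mossel [AM09] proved that, under UGC, every fixed ratio greater than $\rho/z^*$ is NP-hard to achieve. So it suffices to bound $z^*$ from below.

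As in [AH11], we use duality and hypercontractivity. By linear programming duality, $z^*$ is the least uniform expectation of a quadratic polynomial that dominates $f$ on the cube. After scaling, there is a polynomial
$$Q(x)=1+\ell\cdot x+x^TBx,$$
with $B$ symmetric and zero on the diagonal, such that $Q\ge f/z^*$ on the cube. Bonami's inequality $\|Q\|_4\le3\|Q\|_2$ (see [OD14]) and Hölder's inequality give $\|Q\|_2\le9\|Q\|_1=9$. Thus $|\ell|\le9$ and $\|B\|_F\le9$.

**Lemma 5.2** *For every $\varepsilon>0$ there is $C_\varepsilon$, independent of $k$ and $Q$, such that $Q(y)\le(1+\varepsilon)|y|^2+C_\varepsilon$ for all $y\in[-1,1]^k$.*

**Proof:** Since $Q(y)\le1+9|y|+9|y|^2$, it suffices to consider $|y|\to\infty$. Then $n=y/|y|$ has $\max|n_i|\to0$. Fix $L$, let $\omega\sim N(0,L^2)$, and put
$$\psi(x)=\mathbb E_\omega\cos(\omega\,n\cdot x)=e^{-L^2(n\cdot x)^2/2}.$$
For uniform $x$ we have $\mathbb E[\psi x_i]=0$. For $i\ne j$, dominated convergence gives, uniformly,
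$$\mathbb E\psi=\mathbb E_\omega\prod_l\cos(\omega n_l)=A_0+o(1),$$
$$\mathbb E[\psi x_ix_j]=-\mathbb E_\omega\Big[\sin(\omega n_i)\sin(\omega n_j)\prod_{l\ne i,j}\cos(\omega n_l)\Big]=-n_in_j(A_2+o(1)).$$
Here $A_0=\mathbb Ee^{-\omega^2/2}$ and $A_2=\mathbb E\,\omega^2e^{-\omega^2/2}=A_0L^2/(1+L^2)$. Since $\sum|B_{ij}n_in_j|\le9$,
$$0\le\mathbb E[\psi Q]=A_0-A_2\,n^TBn+o(1).$$
So $n^TBn\le1+L^{-2}+o(1)$. Take $L$ large and use $|\ell\cdot y|\le9|y|$. □

**Proof of Theorem 5.1:** *Threshold predicates.* Put $R=\Gamma^{1/4}$ and $y_i=\min(1,\bar x_i+tw_i)$. Choose $t>0$ so that $|y-\bar x|=R$. If this is impossible, take $y=(1,\dots,1)$, which satisfies $f$. In either case $|y|^2=(1+o(1))\Gamma$.

Let $X$ have independent $\pm1$ coordinates with means $y_i$. In the first case $w\cdot(y-\bar x)\ge R^2/t$, while
$$\operatorname{Var}(w\cdot X)\le\sum_{i:\,y_i<1}w_i^2\le R^2/t^2 .$$
As $w\cdot\bar x\ge s$, Chebyshev's inequality gives $\mathbb Ef(X)\ge1-R^{-2}$. This also holds in the second case. Therefore $(1-R^{-2})/z^*\le\mathbb EQ(X)=Q(y)$, and Lemma 5.2 gives $1/z^*\le(1+o(1))\Gamma$.

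*Arbitrary predicates.* Let $X$ be a uniformly random satisfying assignment, and put $L=\ln(1/\rho)$. It suffices to show that $\mathbb EQ(X)\le(2+O(\varepsilon))L+C_\varepsilon$ for every small $\varepsilon$.

Write $B=B_1+B_2$, where $B_1$ contains the eigenvalues of absolute value greater than $\varepsilon$. Its rank is $d\le81/\varepsilon^2$, and $|\operatorname{tr}B_2|=|\operatorname{tr}B_1|\le C_\varepsilon$. For uniform $x$, the Hanson–Wright inequality [RV13] gives
$$\Pr\big[|x^TB_2x-\operatorname{tr}B_2|>t\big]\le2\exp\big(-c\min(t^2,t/\varepsilon)\big).$$
Conditioning on $f=1$ multiplies probabilities by at most $e^L$. Integrating the tail yields $\mathbb E\,X^TB_2X\le C\varepsilon L+C_\varepsilon$.

Take the coordinates of $X$ in an orthonormal basis of the range of $B_1$, and round them down to obtain $N\in\mathbb Z^d$. Let $Y=\mathbb E[X\mid N]$. The projection of $X-Y$ on that range has length at most $\sqrt d$, so $\mathbb E\,X^TB_1X\le\mathbb E\,Y^TB_1Y+9d$. Also $|Y^TB_2Y|\le\varepsilon|Y|^2$. Lemma 5.2 now gives
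$$\mathbb EQ(X)\le(1+2\varepsilon)\,\mathbb E|Y|^2+C\varepsilon L+C_\varepsilon .$$

Apply (1) to the satisfying assignments with each given value of $N$. This gives $\mathbb E|Y|^2\le2L+2H(N)$, where $H$ is entropy. Comparison with the distribution proportional to $e^{-\varepsilon|N|^2}$ on $\mathbb Z^d$ gives $H(N)\le\varepsilon\,\mathbb E|N|^2+C_\varepsilon$. Finally, $|N|^2\le2|Y|^2+2d$. Together these give $(1-4\varepsilon)\,\mathbb E|Y|^2\le2L+C_\varepsilon$, as required. □

For "at least $t$ out of $k$," put $s=2t-k$ and let $s/\sqrt k\to\infty$. Then $\rho\to0$ and $\Gamma=(1+o(1))s^2/k$, so Theorems 4.1 and 5.1 match. If also $s=o(k)$, then $I=(1+o(1))\Lambda/2$ and $\Gamma=(2+o(1))\ln(1/\rho)$. Thus the constant 2 is attained.

## 6 Majority

Let $k$ be odd, and let $\mathrm{MAJ}_k$ accept when $S=\sum x_i$ is positive. Take the all-false assignment with probability $1/(k+1)$, and otherwise a uniform assignment with $S=1$. This distribution is symmetric, with $\mathbb ES=0$ and $\mathbb ES^2=k$, so it is unbiased and pairwise independent. By [AM09], every ratio above $(k+1)/(2k)$ is NP-hard under UGC. This hardness is known [CHIS12]. We supply a matching algorithm.

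**Theorem 6.1** *For every sufficiently large odd $k$, the canonical relaxation of MAX CSP($\mathrm{MAJ}_k$) can be rounded in randomized polynomial time so that each constraint $C$ is satisfied with probability at least $\frac{k+1}{2k}z_C$.*

Let $v_0$ represent TRUE, and put $b_i=v_0\cdot v_i$ and $G_{ij}=v_i\cdot v_j$. The rounding procedures below act on all the variables at once. To analyze them, fix a constraint and restrict $b$ and $G$ to its literals. The canonical relaxation supplies a distribution on $\{-1,1\}^k$ with means $b_i$, second moments $G_{ij}$, and $\Pr[S>0]=z$. Put
$$\beta=\sum_ib_i,\qquad \Delta=\beta+k-(k+1)z=\mathbb E\big[(S-1)1_{S>0}+(S+k)1_{S<0}\big]\in[0,k].$$
We must make the expected value of the $\pm1$-valued majority at least
$$(k+1)z/k-1=(\beta-\Delta)/k .\tag{6}$$

Independent rounding with means $h$ gives the expectation $M(h)=\sum_{j\text{ odd}}a_je_j(h)$, where $e_j$ is the $j$th elementary symmetric polynomial. The coefficients satisfy (see [OD14])
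$$a_1\sim\sqrt{\frac2{\pi k}},\qquad \frac{a_{2l+1}}{a_1}=\frac{(-1)^l(2l-1)!!}{(k-2)(k-4)\cdots(k-2l)} .\tag{7}$$

Since $M$ is odd, any signed combination $\sum\nu_iM(h^{(i)})$ of total mass $\sum|\nu_i|\le1$ is realized by a rounding procedure. With probability $|\nu_i|$ it uses the means $\operatorname{sgn}(\nu_i)h^{(i)}$. With the remaining probability it uses the means zero. Isolating terms in this way is a known device [Has05, HP20]. We use two combinations, each of mass at most $1/2$.

The first is almost linear in $b$. For $1\le i\le20$, let
$$L=2^{22},\qquad\lambda_i=L\sqrt{i/k},\qquad \nu_i=\frac{(-1)^{i-1}}{ka_1\lambda_i}\binom{20}i,\qquad H(b)=\sum_i\nu_iM(\lambda_ib).$$
For large $k$, all $\lambda_i\le1$ and the mass is at most $1/2$. The following lemma is proved in Appendix C.

**Lemma 6.2** *For large $k$ and $b\in[-1,1]^k$, we have $H(b)\ge\beta/k-k^{-8}|b|^2$ if $\beta\le k^{3/4}$, and $H(b)\ge ck^{-1/4}$ if $\beta>k^{3/4}$.*

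The second combination uses the semidefinite solution to cancel the error $k^{-8}|b|^2$. Define
$$R=-\sum_ib_i\sum_{\substack{j<l\\ j,l\ne i}}G_{jl}.$$

**Lemma 6.3** *For $k\ge3$, $R\ge|b|^2-k^2\Delta$.*

**Proof:** Expanding $(S-x_i)^2$ gives the identity
$$\sum_{\substack{j<l\\ j,l\ne i}}x_jx_l=-x_i-\frac{k-3}2S+\psi_i,\qquad \psi_i=\frac{(S-1)(S+k-2-2x_i)}2 .$$
If $S>0$, then $|\psi_i|\le k(S-1)$. If $S<0$, then $|S-1|\le2k$. Also $|S+k-2-2x_i|\le S+k$, because $x_i=1$ forces $S+k\ge2$. So $|\psi_i|\le k(S+k)$ in this case. Thus $\mathbb E|\psi_i|\le k\Delta$, and
$$R=|b|^2+\frac{k-3}2\beta^2-\sum_ib_i\,\mathbb E\psi_i\ge|b|^2-k^2\Delta .\qquad\square$$

**Lemma 6.4** *For large $k$, the quantity $k^{-8}R$ is the value of an efficiently samplable signed combination of mass at most $1/2$. The same combination works for all constraints.*

**Proof:** Krivine's rounding (see [AN06]) samples sign vectors $Y,Y'$ with $\mathbb EY_jY'_l=\kappa_0G_{jl}$ for all $j,l$, where $\kappa_0=\frac2\pi\ln(1+\sqrt2)$. Take independent random signs $\sigma_1,\sigma_2,\sigma_3$, and put $h=(\sigma_1b+\sigma_2Y+\sigma_3Y')/3$. Then
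$$\mathbb E[\sigma_1\sigma_2\sigma_3\,e_3(h)]=\frac1{27}\sum_{i,j,l\text{ distinct}}b_i\,\mathbb EY_jY'_l=-\frac{2\kappa_0}{27}R .$$

Markov's inequality for polynomials says that $\|p'\|_\infty\le k^2\|p\|_\infty$ on $[-1,1]$ when $\deg p\le k$. The cubic coefficient of $p$ is therefore at most $k^6\|p\|_\infty$ in absolute value. By duality, there is a finitely supported signed measure $\omega$ on $[-1,1]$, of mass at most $k^6$, such that $\int p\,d\omega$ is this coefficient. The measure depends only on $k$. Consequently
$$\mathbb E\int\sigma_1\sigma_2\sigma_3\,M(th)\,d\omega(t)=\frac{2\kappa_0|a_3|}{27}R .$$
By (7), $|a_3|=\Theta(k^{-3/2})$. Scaling the value to $k^{-8}R$ leaves mass $O(k^{-1/2})$. □

**Proof of Theorem 6.1:** The sum of the two combinations has value
$$H(b)+k^{-8}R\ge H(b)+k^{-8}|b|^2-k^{-6}\Delta .$$
If $\beta\le k^{3/4}$, this is at least $\beta/k-k^{-6}\Delta$, which is at least (6). Otherwise it is at least $ck^{-1/4}-k^{-5}\ge1/k$. This is also at least (6), because $z\le1$. □

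## 7 Concluding Remarks

Three questions remain. For general weights and small density, our bounds differ by a factor of $4/3+o(1)$. For "at least $t$ out of $k$" with $2t-k$ of order $\sqrt k$, we have not determined the optimal constant. Finally, our proof of Theorem 6.1 needs an enormous $k$. The formula also holds for $k=3$ [Zwi98], and we do not know whether it holds for $k=5$.

## A Proof of Lemma 4.2

Put $S=w\cdot X$. We may assume that $\Pr[S\ge s]<1/2$. Let $\Pr_\lambda$ have density $e^{\ell}$ with respect to the original distribution, where $\ell=\lambda S-\ln\mathbb Ee^{\lambda S}$. Since $\sum w_i\ge s$, we have $\Pr_\lambda[S\ge s]\to1$ as $\lambda\to\infty$. Choose $\lambda>0$ for which this probability is exactly $1/2$.

Jensen's inequality gives $\ln\mathbb Ee^{\lambda S}\ge\lambda\,w\cdot q-D(q\|h)\ge\lambda s-J$. With $T=\lambda(S-s)$, this says that
$$\ell\le T+J .\tag{8}$$

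Put $u_i=\lambda w_i$ and $N=\sum\min(u_i^2,1)$. Under $\Pr_\lambda$ the coordinates are independent, and $p_i=\Pr_\lambda[X_i=-1]\le3e^{-2u_i}$. Hence $\operatorname{Var}_\lambda\ell\le4\sum u_i^2p_i\le CN$. The mean of $X_i$ has increased by
$$\frac{(1-h_i^2)\tanh u_i}{1+h_i\tanh u_i}\ge\frac12\tanh u_i ,$$
so Pinsker's inequality gives $\mathbb E_\lambda\ell\ge cN$. By (8), $\ell\le J$ with probability at least $1/2$. Chebyshev's inequality therefore gives $cN\le J+C\sqrt N$, and so $N\le C(J+1)$.

Define $U>1$ by $e^{2U}=24(N+1)$. Let $P=\Pr_\lambda[0\le T\le1+2U]$ and $F=\min(\max(T,0),1)$. Then
$$\operatorname{Var}_\lambda F\ge\Pr\nolimits_\lambda[F=0]\,\Pr\nolimits_\lambda[F=1]\ge\tfrac14-\tfrac12P .$$

The Efron–Stein inequality gives $\operatorname{Var}_\lambda F\le\sum_i\mathbb E_\lambda(F-F^{(i)})_+^2$, where $F^{(i)}$ is obtained by resampling $X_i$. A decrease requires the new value to be $-1$ and requires $0<T<1+2u_i$. An index with $u_i\le U$ thus contributes at most $4u_i^2p_iP$. There are at most $N$ other indices, and each contributes at most $3e^{-2U}$. So $\operatorname{Var}_\lambda F\le CNP+1/8$.

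It follows that $P\ge c/(N+1)$. By (8),
$$\Pr[S\ge s]=\mathbb E_\lambda\big[e^{-\ell}1_{T\ge0}\big]\ge Pe^{-J-1-2U}\ge c\,(J+1)^{-2}e^{-J}.\qquad\square$$

## B Proof of Lemma 4.4

We have $1-q\ge(1-m)(1/3-\delta)>0$ and $q\ge-1/3-2\delta$. Put $h=\xi+\delta y$, so that $|h|\le1/2$. Tilting a variable of mean $h$ by $e^{ux}$ gives the mean $q^*=m+\kappa h/(1+mh)$. Since $D(m)=um-\ln\cosh u$,
$$D(q\|h)=D(m)+u(q-m)-\ln(1+mh)+D(q\|q^*).\tag{9}$$

Relative entropy is at most the chi-squared divergence, so $D(q\|q^*)\le(q-q^*)^2/(1-q^{*2})$. Here
$$1-q^{*2}=\frac{\kappa(1-h^2)}{(1+mh)^2}\ge\frac\kappa3,\qquad q-q^*=\frac{\kappa mh^2}{1+mh}-\delta m\cdot\begin{cases}\kappa&\text{for }\gamma=\kappa,\\ 1-my&\text{for }\gamma=1.\end{cases}$$
Thus $D(q\|q^*)\le Cm^2(h^4+\delta^{3/2})$ in each of three cases: $\gamma=\kappa$, or $\kappa\ge\sqrt\delta$, or $y=1$.

In these cases, substitute $-\ln(1+mh)\le-mh+m^2h^2/2+Cm^2|h|^3$ into (9), and use $\delta|\xi|\le|\xi|^3+\delta^{3/2}$. This gives the asserted bound with $-A$ replaced by $\gamma u(y-m)-my$. For $\gamma=\kappa$ that expression equals $-A$. For $\gamma=1$ it equals $(u-m)y-um\le-\varphi(m)$.

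There remains the case $\gamma=1$ and $\kappa<\sqrt\delta$. Here $q\ge1-C\sqrt\delta$ for every $y$. With $\xi$ fixed,
$$\frac{\partial}{\partial y}D(q\|h)=\delta\Big(\operatorname{artanh}q-\operatorname{artanh}h-\frac{q-h}{1-h^2}\Big)>0$$
for small $\delta$. The asserted bound does not depend on $y$, so it follows from the case $y=1$. □

## C Proof of Lemma 6.2

Here $o(1)$ refers to $k\to\infty$. Write $H=\sum_{j\text{ odd}}T_j$, where $T_j=a_je_j(b)\sum_i\nu_i\lambda_i^j$. The sum $\sum_{i=1}^{20}(-1)^{i-1}\binom{20}ii^l$ is 1 for $l=0$ and is 0 for $1\le l\le19$. Therefore $T_1=\beta/k$, and $T_j=0$ for $3\le j\le39$.

For complex $t$,
$$\Big|\prod_i(1+tb_i)\Big|\le\exp\big(|t||\beta|+|t|^2|b|^2/2\big).$$
For $b\ne0$, Cauchy's estimate on the circle of radius $j/(|\beta|+\sqrt j\,|b|)$ gives $|e_j(b)|\le\big(e(|\beta|+\sqrt j\,|b|)/j\big)^j$. Parseval's identity gives $|a_j|\le\binom kj^{-1/2}\le(j/k)^{j/2}$. Hence
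$$|T_j|\le\Big(\frac Ck\Big(\frac{|\beta|}{\sqrt j}+|b|\Big)\Big)^j .\tag{10}$$

**Case 1:** $|\beta|\le k^{3/4}$. The base of the power in (10) is at most $Ck^{-1/4}$. It is also at most $C|b|$, because $|\beta|\le\sqrt k\,|b|$. For large $k$,
$$|H-\beta/k|\le C|b|^2k^{-39/4}\le k^{-8}|b|^2 .$$

**Case 2:** $|\beta|>k^{3/4}$. Put $x=\beta/k\in[-1,1]$. By (10),
$$|T_j|\le|x|^{41}\big(C(j^{-1/2}+k^{-1/4})\big)^j\qquad(j\ge41).$$
This is at most $|x|^{41}2^{-j}$ once $j$ and $k$ exceed an absolute constant.

Every power sum of $b$ of order at least two has absolute value at most $k=o(\beta^2)$. For fixed $j$, Newton's identities therefore give $e_j(b)=(1+o(1))\beta^j/j!$. By (7), for fixed $l$,
$$T_{2l+1}=x^{2l+1}\Big(\sum_{i=1}^{20}(-1)^{i-1}\binom{20}i\frac{(-iL^2/2)^l}{l!\,(2l+1)}+o(1)\Big).$$
Summing by dominated convergence gives, uniformly in $b$,
$$H=x-W(x)+o(|x|^{41}),\qquad W(x)=\int_0^x\big(1-e^{-L^2t^2/2}\big)^{20}dt .$$

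Both $W(x)/x^{41}$ and $(x-W(x))/x$ extend to positive continuous functions on $[-1,1]$. For large $k$, it follows that $H\ge x$ when $x<0$, and that $H\ge cx\ge ck^{-1/4}$ when $x>0$. □
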